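# SHARP TOLERANCE CONDITIONS FOR THE ALTERNATED INERTIAL PROJECTION AND CONTRACTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternated inertial projection and contraction method of Tan, Petruşel, Qin and Yao reduces its step size when a local Lipschitz ratio exceeds the tolerance $\nu_n=\beta\mu q_n$. Weak convergence is known when $q_n\to1$ and $\beta\mu<1$. We determine how close to $1$ the tolerance may come if the method is to converge on every solvable Lipschitz problem of a given class, in every Hilbert space and for every summable growth of the step sizes. For pseudo-monotone, sequentially weakly continuous operators, the necessary and sufficient condition is $\limsup\nu_n<1$. For monotone operators and nondecreasing tolerances, it is
$$\liminf_{n\to\infty}\,(1-\nu_n)(\log n)^{2/3}>0.$$
Necessity is proved by examples in which the iterates are unbounded, although the step sizes are nonincreasing and bounded away from zero. The pseudo-monotone example is planar, and the monotone example is infinite-dimensional.

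**Key Words and Phrases:** Variational inequality, projection and contraction method, alternated inertial method, adaptive step size, monotone operator, counterexample.

**2020 Mathematics Subject Classification:** 47J20, 47J25, 47H05, 65K15.

## 1. Introduction

The purpose of this paper is to find the limits of an adaptive step size rule for variational inequalities. Given a real Hilbert space $\mathcal H$, a closed convex set $C\subset\mathcal H$ and an operator $A:\mathcal H\to\mathcal H$, we consider the problem
$$\text{find }x^*\in C\text{ such that }\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C,\tag{VIP}$$
and write $\mathrm{VI}(C,A)$ for its set of solutions.

The extragradient method [10] solves (VIP) with two projections onto $C$ per iteration. The projection and contraction method of He [7], Sun [22] and Solodov and Tseng [21] replaces the second one by a relaxed projection onto a hyperplane. Dong et al. [5] added inertia to it. Shehu and Iyiola [18] combined it with the alternated inertia of Mu and Peng [12] and with an adaptive step size. Tan, Petruşel, Qin and Yao [23] then added relaxation, a summable step size growth of the kind used by Liu and Yang [11], and two parameters $\beta$ and $q_n$ that enlarge the step. Their method is the following.

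---

**Algorithm 1.1** (Algorithm 3.3 of Tan et al. [23])

Choose $x_0,x_1\in\mathcal H$ and $\lambda_1>0$. For $n\ge1$, proceed as follows.

**Step 1.** Put $w_n=x_n$ if $n$ is even, and $w_n=x_n+\alpha_n(x_n-x_{n-1})$ if $n$ is odd.

**Step 2.** Put $y_n=P_C(w_n-\beta\lambda_nAw_n)$. Stop if $y_n=w_n$. Otherwise, reading a fraction with zero denominator as $+\infty$, put
$$\lambda_{n+1}=\min\left\{\frac{\mu q_n\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \xi_n\lambda_n+\zeta_n\right\}.$$

**Step 3.** Put $d_n=w_n-y_n-\beta\lambda_n(Aw_n-Ay_n)$ and $x_{n+1}=w_n-\theta\gamma\eta_nd_n$, where $\eta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$ if $d_n\ne0$, and $\eta_n=0$ otherwise.

---

The step size is reduced exactly when $\beta\lambda_n\|Aw_n-Ay_n\|/\|w_n-y_n\|$ exceeds
$$\nu_n:=\beta\mu q_n.$$
We call $\nu_n$ the *tolerance*. Theorem 3.3 of [23] gives weak convergence when $q_n\to1$ and $\beta<1/\mu$, and the experiments there favor large $\beta$ [23, Remark 5.1]. This raises the question of whether the tolerance can be driven to the critical value $1$, and how fast.

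In the convergence results for adaptive projection and contraction methods that we know, the tolerance eventually stays away from $1$. Pethick et al. [15] bound the best residual of a method of the same type at the critical step size $1/L$, but this uses a known Lipschitz constant $L$. The recent adaptive extragradient methods in [4, 19] use a fixed constant in their tests. The sharp parameter ranges in [17, 20] concern reflected and golden ratio methods. Last-iterate estimates for the extragradient method [3, 6] rest on the monotonicity, or near monotonicity, of a residual. Our monotone example shows that no such property is available here.

We prove the following, for all inertial and relaxation parameters allowed in [23].

1. For the pseudo-monotone class of [23], convergence is guaranteed if and only if $\limsup\nu_n<1$ (Theorem 3.1).
2. For monotone Lipschitz operators and nondecreasing $\{q_n\}$, convergence is guaranteed if and only if $\liminf(1-\nu_n)(\log n)^{2/3}>0$ (Theorems 3.2 and 3.3).

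Here "guaranteed" refers to all solvable problems of the class, all starting data, and all summable $\{\xi_n-1\}$ and $\{\zeta_n\}$. The counterexamples use $\xi_n\equiv1$ and $\zeta_n\equiv0$.

The exponent $2/3$ comes from two competing effects at tolerance $1-\varepsilon$. A step with $\eta_n<0$ can multiply the error by a constant while lowering $\log\lambda_n$ by only about $\varepsilon$. Thus $o(1/\varepsilon)$ such steps can occur near time $n$. The other steps force the residual down by a factor $n^{-c\sqrt\varepsilon}$, and in the worst case by no more, apart from the value of $c$. The two effects balance when $1/\varepsilon\asymp\sqrt\varepsilon\log n$.

Several tools come from earlier work. Comparison with an exact resolvent trajectory is a technique from nonlinear semigroup theory [2, 9]. Restarting an estimate at every late iterate is an idea used by Shamir and Zhang [16]. Slow rotations are standard hard instances [6], and defining the operator along the orbit follows Nemirovski and Yudin [13].

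Section 2 collects standard facts. Section 3 treats pseudo-monotone operators and then proves the two halves of the monotone result. Section 4 concludes the paper.

## 2. Preliminaries

An operator $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in\mathcal H$. It is *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. The product of a monotone operator and a positive function is pseudo-monotone. We regard $\mathbb C^m$ as a real Hilbert space and write $t_+=\max\{t,0\}$.

Let $N_C$ be the normal cone of $C$, and put $\mathcal M=A+N_C$. Then $\mathrm{VI}(C,A)=\mathcal M^{-1}(0)$, and $y=P_Cx$ if and only if $x-y\in N_C(y)$.

**Lemma 2.1** (Minty; see [1]). *Let $A$ be continuous and let $C$ be nonempty, closed and convex. If $p\in C$ and $\langle Az,z-p\rangle\ge0$ for all $z\in C$, then $p\in\mathrm{VI}(C,A)$. If $A$ is monotone, then $\mathcal M$ is maximal monotone, so $(I+t\mathcal M)^{-1}$ is defined on $\mathcal H$ for every $t>0$.*

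**Lemma 2.2** ([14]). *Let $S\subset\mathcal H$ be nonempty. If $\|w_n-p\|$ converges for every $p\in S$ and all weak sequential cluster points of $\{w_n\}$ lie in $S$, then $\{w_n\}$ converges weakly to a point of $S$.*

**Lemma 2.3** ([8, 24]). *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

## 3. Main Results

We use the following conditions.

- **(C1)** $C$ is closed and convex, and $\mathrm{VI}(C,A)\ne\emptyset$.
- **(C2)** $A$ is pseudo-monotone, $L$-Lipschitz and sequentially weakly continuous.
- **(C3)** $A$ is monotone and $L$-Lipschitz.
- **(C4)** $\beta>0$, $\mu\in(0,1)$, $q_n\ge1$, $\xi_n\ge1$, $\zeta_n\ge0$ and $\sum_n(\xi_n-1+\zeta_n)<\infty$.
- **(C5)** $\theta\in(0,1]$, $\gamma\in(0,2)$ and $0\le\alpha_n\le\alpha<2/(\gamma\theta)-1$.

Conditions (C4) and (C5) are assumed throughout. They are the parameter conditions of [23] without the requirements $q_n\to1$ and $\beta<1/\mu$. If the algorithm stops, it has found a solution, so we consider only infinite runs.

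Put
$$\tau_n=\beta\lambda_n,\quad a_n=w_n-y_n,\quad\rho_n=\|a_n\|,\quad r_n=\frac{\|a_n-d_n\|}{\rho_n},\quad\ell_n=|\eta_n|\,\|d_n\|\le\rho_n.$$
Let $h_n=\theta\gamma$ for odd $n$ and $h_n=\theta\gamma(1+\alpha_{n+1})$ for even $n$. Algorithm 1.1 becomes
$$w_{n+1}=w_n-h_n\eta_nd_n,\qquad\tau_{n+1}=\min\{\nu_n\tau_n/r_n,\ \xi_n\tau_n+\beta\zeta_n\},\tag{3.1}$$
where $0<\underline h:=\theta\gamma\le h_n\le\overline h:=\theta\gamma(1+\alpha)<2$. Moreover, $x_{2n}=w_{2n}$, and $x_n$ lies on the segment $[w_{n-1},w_n]$ for $n\ge2$.

The definition of $y_n$ gives $d_n/\tau_n\in\mathcal My_n$. Expanding squares, we obtain
$$2\langle a_n,d_n\rangle=\|d_n\|^2+(1-r_n^2)\rho_n^2\tag{3.2}$$
and, for every $u\in\mathcal H$,
$$\|w_{n+1}-u\|^2=\|w_n-u\|^2-h_n(2-h_n)\ell_n^2-2h_n\eta_n\langle d_n,y_n-u\rangle.\tag{3.3}$$
If $A$ is pseudo-monotone and $x^*\in\mathrm{VI}(C,A)$, then $\langle d_n,y_n-x^*\rangle\ge\tau_n\langle Ay_n,y_n-x^*\rangle\ge0$. Hence, with $c_1=\underline h(2-\overline h)$,
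$$\|w_{n+1}-x^*\|^2\le\|w_n-x^*\|^2-c_1\ell_n^2\qquad\text{whenever }\eta_n\ge0.\tag{3.4}$$

**Lemma 3.1.** *Let $A$ be $L$-Lipschitz. Then $\{\tau_n\}$ is bounded and bounded away from zero. The numbers $\delta_n=(\log(\tau_n/\tau_{n+1}))_+$ are summable, and $r_n\le\nu_ne^{\delta_n}$. There is also a constant $K\ge1$ such that*
$$\rho_n\le K(\|w_n-u\|+\|p\|)\quad\text{whenever }p\in\mathcal Mu,\qquad\rho_{n+1}\le K\rho_n.\tag{3.5}$$

*Proof.* Since $r_n\le\tau_nL$, induction gives $\tau_n\ge\underline\tau:=\min\{\tau_1,\beta\mu/L\}$. Also $\log(\tau_{n+1}/\tau_n)\le\xi_n-1+\beta\zeta_n/\underline\tau$, which is summable. This proves the boundedness of $\{\tau_n\}$ and the summability of $\{\delta_n\}$. The bound on $r_n$ follows from (3.1).

If $p\in\mathcal Mu$, then $u=P_C(u+\tau_np-\tau_nAu)$, so $\|y_n-u\|\le(1+\tau_nL)\|w_n-u\|+\tau_n\|p\|$. This gives the first part of (3.5). For the second, apply the first at index $n+1$ with $u=y_n$ and $p=d_n/\tau_n$, noting that $\|w_{n+1}-y_n\|\le\rho_n$ and $\|d_n\|\le(1+\tau_nL)\rho_n$. □

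**Lemma 3.2.** *Assume (C1) and either (C2) or (C3). If $\rho_n\to0$ and $\|w_n-x^*\|$ converges for every $x^*\in\mathrm{VI}(C,A)$, then $\{x_n\}$ converges weakly to a solution.*

*Proof.* The argument is standard; compare [18, 25]. Let $w_{n_k}\rightharpoonup p$. Then $y_{n_k}\rightharpoonup p\in C$. Since $d_n/\tau_n\to0$, we have $\liminf\langle Ay_{n_k},z-y_{n_k}\rangle\ge0$ for each $z\in C$. Under (C3), this gives $\langle Az,z-p\rangle\ge0$.

Under (C2), either $Ap=0$, so that $p$ is a solution, or $\liminf\|Ay_{n_k}\|>0$. In the latter case there are $z_k\to z$ with $\langle Ay_{n_k},z_k-y_{n_k}\rangle\ge0$. Then $\langle Az_k,z_k-y_{n_k}\rangle\ge0$, and again $\langle Az,z-p\rangle\ge0$.

Lemmas 2.1 and 2.2 now apply to $\{w_n\}$. Finally, $\|x_n-w_n\|\le2\rho_{n-1}\to0$. □

### 3.1. Pseudo-monotone operators

We first show that in the class considered in [23] the tolerance cannot approach $1$, even along a subsequence.

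**Theorem 3.1.**

(i) *If (C1) and (C2) hold and $\limsup\nu_n<1$, then $\{x_n\}$ converges weakly to a solution.*

(ii) *Let $\limsup\nu_n\ge1$, $\xi_n\equiv1$ and $\zeta_n\equiv0$. For every $\lambda_1>0$ there are a Lipschitz pseudo-monotone operator on $C=\mathcal H=\mathbb R^2$ with $\mathrm{VI}(C,A)=\{0\}$ and a starting point $x_0=x_1$ such that $\|x_{2n}\|\to\infty$.*

*Proof.* (i) By Lemma 3.1, there is $r<1$ with $r_n\le r$ for large $n$. For these $n$, (3.2) gives $\eta_n\ge1/2$ and $\ell_n^2\ge(1-r^2)\rho_n^2/4$. The claim follows from (3.4) and Lemma 3.2.

(ii) Identify $\mathbb R^2$ with $\mathbb C$, and put $B=e^{\mathrm i\pi/4}$ and $x_0=x_1=1$. We take $Ax=m(x)Bx$ with $m>0$. Any such operator is pseudo-monotone and vanishes only at $0$. Give $\mathbb C\setminus\{0\}$ the metric $\operatorname{dist}(x,x')=|\log(x/x')|$, using the principal logarithm.

If $\tau_km(w_k)=\phi$, then $y_k=(1-\phi B)w_k$ and $w_{k+1}=Z_k(\phi)w_k$, where
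$$Z_k(\phi)=1-h_k\phi B\,\frac{1-\phi/\sqrt2}{1-\phi\overline B}.$$
As $\phi\downarrow0$, uniformly in $k$,
$$\begin{aligned}\log|Z_k(\phi)|&=-\frac{h_k\phi}{\sqrt2}+O(\phi^2),\\ \operatorname{Im}\big(\overline B\log Z_k(\phi)\big)&=\frac{h_k(2-h_k)}{2\sqrt2}\phi^2+O(\phi^3),\\ \operatorname{Im}\big(\overline B\log(1-\phi B)\big)&=-\frac{\phi^2}{2\sqrt2}+O(\phi^3).\end{aligned}\tag{3.6}$$
Put $\varsigma=\min\{1,\beta\mu\}/3$. Fix a small $\phi_*\in(0,\varsigma]$ and a large $H$, depending only on $\varsigma,\underline h,\overline h$. We prescribe $m$ along the orbit in stages.

Suppose that stage $j\ge1$ begins at index $l$. Choose $n>l$ with $\nu_n>1-2^{-j-1}$. Solving backward by the intermediate value theorem, we find $0<\phi_l<\dots<\phi_n=\phi_*$ with
$$\phi_{k+1}=\phi_k-\varsigma\log|Z_k(\phi_k)|.$$
By (3.6), $(1+c)\phi_k\le\phi_{k+1}\le2\phi_k$ with $c=\varsigma\underline h/2$. At the points $w_k,y_k$ with $l\le k<n$, prescribe
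$$\tau_lm(x)=\phi_l+\varsigma\log|w_l/x|.$$
Inductively, $\tau_lm(w_k)=\phi_k$ and $1\le m(y_k)/m(w_k)\le1+\varsigma$. Therefore
$$r_k=\left|1-\frac{m(y_k)}{m(w_k)}(1-\phi_kB)\right|\le\varsigma+2\phi_*\le\nu_k,$$
and the step size stays equal to $\tau_l$.

Since $\sum_k\phi_k=O(\phi_*)$, these points and $w_n$ form a cluster within distance $1/10$ of $w_l$. On this cluster, $\Theta(x)=\operatorname{Im}(\overline B\log(x/w_l))$ is $1$-Lipschitz. By (3.6), $\Theta(y_k)\le\Theta(w_k)\le\Theta(w_{n-1})$ for $l\le k<n$, whereas $\Theta(w_n)-\Theta(w_{n-1})\ge c'\phi_*^2$. Thus $w_n$ is separated from the rest of its cluster by a distance independent of the stage.

Now prescribe $\tau_lm(w_n)=H$. As $m(y_n)\downarrow0$, we have $r_n\to1$. We can therefore choose $m(y_n)\in(0,1]$ so that $\tau_{n+1}\ge(1-2^{-j-1})\tau_l$. Stage $j+1$ begins at $n+1$. All step sizes then lie in $[\tau_1/2,\tau_1]$.

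As $H\to\infty$,
$$y_n=-HB(1+o(1))w_n,\qquad w_{n+1}=-\frac{h_nH}{\sqrt2}B^2(1+o(1))w_n.$$
For large $H$, the clusters therefore tend to infinity geometrically. Moreover, the clusters and the final points $y_n$ of the stages are at mutual distances at least $1/4$.

It follows that the prescribed values of $m$ are bounded by some $K$ and are $K$-Lipschitz for $\operatorname{dist}$ on a locally finite set $P$. Extend them by $m(0)=K$ and
$$m(x)=\min\Big\{K,\ \inf_{p\in P}\big(m(p)+K\operatorname{dist}(x,p)\big)\Big\}.$$
Then $0<m\le K$ and $|\nabla m(x)|\le K/|x|$ almost everywhere. Hence $A$ is $2K$-Lipschitz, and it generates the orbit just described. □

### 3.2. Monotone operators: convergence

In this subsection we assume (C1), (C3) and
$$\liminf_{n\to\infty}\,(1-\nu_n)(\log n)^{2/3}>0.\tag{3.7}$$
Choose $c_0>0$ and $n_0\ge2$ such that $1-\nu_n\ge\varepsilon_n:=c_0(\log n)^{-2/3}$ for $n\ge n_0$. Call $n\ge n_0$ *regular* if $\delta_n\le\varepsilon_n/2$, and *exceptional* otherwise. By Lemma 3.1,
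$$\sum_{n\text{ exceptional}}\varepsilon_n<\infty.\tag{3.8}$$
For regular $n$ we have $r_n^2\le e^{-\varepsilon_n}\le1-\varepsilon_n/2$. Put $g_n=\langle a_n,d_n\rangle$. From (3.2) and $g_n\le\rho_n\|d_n\|$ we get, for regular $n$,
$$\|d_n\|^2\le2g_n,\qquad\varepsilon_n\rho_n^2\le4g_n,\qquad\frac12\le\eta_n\le\frac4{\varepsilon_n},\qquad\ell_n^2=\eta_ng_n.\tag{3.9}$$
Let $\Sigma_n$ be the sum of $\ell_k^2$ over regular $k<n$.

**Lemma 3.3.** *There is $c>0$ such that $\rho_n^2\le\exp(-c(\log n)^{2/3})\,\Sigma_n$ for all large $n$.*

*Proof.* All constants below are independent of $n$. Put $\varepsilon=\varepsilon_n$. Let $\mathcal R$ be the set of regular indices in $[n/2,n)$, and let $B_n$ be the number of exceptional indices there. By (3.8),
$$B_n=o(1/\varepsilon)=o\big((\log n)^{2/3}\big).$$

Fix $i\in\mathcal R$. We compare the orbit after time $i$ with a proximal point sequence. Put $u_{i+1}=y_i$ and $p_{i+1}=d_i/\tau_i$. For regular $k>i$, put
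$$t_k=h_k\eta_k\tau_k,\qquad u_{k+1}=(I+t_k\mathcal M)^{-1}u_k,\qquad p_{k+1}=(u_k-u_{k+1})/t_k.$$
For exceptional $k$, put $(u_{k+1},p_{k+1})=(u_k,p_k)$. Then $p_k\in\mathcal Mu_k$. Monotonicity gives $\langle p_k-p_{k+1},p_{k+1}\rangle\ge0$, so $\|p_k\|\le\|p_{i+1}\|\le K\sqrt{g_i}$.

Let $E_k=\|w_k-u_k\|^2$, and note that $E_{i+1}\le\rho_i^2\le4g_i/\varepsilon$. For regular $k$, apply (3.3) with $u=u_{k+1}$, together with
$$\langle d_k/\tau_k-p_{k+1},y_k-u_{k+1}\rangle\ge0,\qquad\|w_k-u_{k+1}\|^2\le E_k+2t_k\langle p_{k+1},w_k-u_{k+1}\rangle.$$
Using (3.9), we obtain
$$E_{k+1}\le E_k-c_1\ell_k^2+2t_k\langle p_{k+1},a_k\rangle\le E_k-c_1\eta_kg_k+K\varepsilon^{-1/2}\eta_k\sqrt{g_ig_k}.\tag{3.10}$$
For exceptional $k$ we have $\sqrt{E_{k+1}}\le\sqrt{E_k}+2\rho_k$. By (3.5), there is a constant $K_0\ge2$ with
$$E_{k+1}\le K_0(E_k+g_i).\tag{3.11}$$

Let $W_k=K_0^{-j}$, where $j$ is the number of exceptional indices in $[n/2,k)$. For $k\in\mathcal R$ put $f_k=\sqrt{W_kg_k}$, and define
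$$F=\max_{k\in\mathcal R}f_k,\qquad S_i=\sum_{k\in\mathcal R,\,k\ge i}\eta_kf_k^2,\qquad I_i=\frac F\varepsilon+\sum_{k\in\mathcal R,\,k\ge i}\eta_kf_k.$$
Multiply (3.10) and (3.11) by $W_{k+1}$ and sum over $i<k<n$. The terms $W_kE_k$ telescope. The weights $W_k$ of the exceptional indices sum to at most $2W_i$, and $W_k\le\sqrt{W_iW_k}$. Hence
$$c_1S_{i+1}\le\frac{6f_i^2}{\varepsilon}+K\varepsilon^{-1/2}f_i\sum_{k\in\mathcal R,\,k>i}\eta_kf_k.$$
Consequently, for a constant $K_1\ge1$ and $\varkappa=\sqrt\varepsilon/K_1\le1$,
$$\varkappa S_{i+1}\le f_iI_{i+1},\qquad i\in\mathcal R.\tag{3.12}$$

Let $i_0$ and $i_1$ be the first and last elements of $\mathcal R$. We claim that
$$S_{i_1}\le n^{-\varkappa/4}S_{i_0}.\tag{3.13}$$
For $i\in\mathcal R\setminus\{i_1\}$, (3.12) and Bernoulli's inequality give
$$\frac{S_i}{S_{i+1}}\ge1+\varkappa\frac{\eta_if_i}{I_{i+1}}\ge\Big(\frac{I_i}{I_{i+1}}\Big)^{\varkappa}.$$
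Thus $S_{i_1}\le(I_{i_1}/I_{i_0})^\varkappa S_{i_0}$. Since $I_{i_1}\le5F/\varepsilon$, this proves (3.13) if $I_{i_0}\ge5n^{1/4}F/\varepsilon$.

Suppose instead that $I_{i_0}<5n^{1/4}F/\varepsilon$. The set $\mathcal R\setminus\{i_1\}$ has at least $n/4$ elements, so one of them satisfies $f_i\le8I_{i_0}/n$. By (3.12) and $F^2\le2S_{i_0}$,
$$S_{i_1}\le S_{i+1}\le\frac{8I_{i_0}^2}{\varkappa n}\le\frac{400\,S_{i_0}}{\varkappa\varepsilon^2\sqrt n}\le n^{-1/4}S_{i_0}$$
for large $n$. This proves (3.13).

Finally, $S_{i_0}\le\Sigma_n$, and (3.9) gives $\rho_{i_1}^2\le8\varepsilon^{-1}K_0^{B_n}S_{i_1}$. By (3.5), $\rho_n\le K^{B_n+1}\rho_{i_1}$. Since $\varkappa\log n=(\sqrt{c_0}/K_1)(\log n)^{2/3}$ and $B_n=o((\log n)^{2/3})$, the lemma follows. □

**Theorem 3.2.** *If (C1), (C3) and (3.7) hold, then $\{x_n\}$ converges weakly to a solution. Moreover, $\|w_n-y_n\|=O(\exp(-c(\log n)^{2/3}))$ for some $c>0$.*

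*Proof.* Fix a solution $x^*$ and put $V_n=\|w_n-x^*\|^2+c_1\Sigma_n$. At regular indices, (3.4) gives $V_{n+1}\le V_n$. At large exceptional indices, Lemma 3.3 gives
$$\sqrt{V_{n+1}}\le\sqrt{V_n}+2\rho_n\le(1+\varepsilon_n)\sqrt{V_n}.$$
By (3.8), $V_n$ converges. Therefore $\Sigma_n$ and $\|w_n-x^*\|$ converge. Lemma 3.3 yields the residual bound, and Lemma 3.2 yields weak convergence. □

### 3.3. Monotone operators: divergence

We now show that (3.7) is sharp. The first lemma produces an operator from a prescribed orbit.

Let $X$ be a Hilbert space, $\mathcal H=X\times X$ and $C=X\times\{0\}$. Let $G:X\to X$ be monotone and Lipschitz with $G0=0$, and let $b>0$. For sequences $w_i=(u_i,s_i)$ and $\tau_i>0$, put
$$e_i=\tau_i(Gu_i+bs_i),\qquad a_i=(e_i,s_i).$$
For any sequence we write $\Delta z_i=z_i-z_{i+1}$.

**Lemma 3.4.** *Let $\xi_n\equiv1$ and $\zeta_n\equiv0$. Suppose that there are numbers $t_i\ne0$ and a monotone Lipschitz map $\Phi:X\to X$ with $\Phi0=0$ such that, for all $i\ge1$:*

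- **(R1)** $G(u_i-e_i)=t_i\Delta u_i$;
- **(R2)** $\|\Delta w_i\|^2=h_i\langle a_i,\Delta w_i\rangle>0$;
- **(R3)** $\tau_{i+1}=\tau_i\min\{1,\nu_i/r_i\}$, *where* $r_i^2=1-\tau_it_i(2-h_i\tau_it_i)\langle a_i,\Delta w_i\rangle/\|a_i\|^2$;
- **(R4)** $\Phi s_i=(\tau_i^{-1}+\tau_ib^2)s_i+F_i$, *where* $F_i=\tau_ibGu_i-t_i\Delta s_i$.

*Then $A(u,s)=(Gu+bs,\ \Phi s-bu)$ is monotone and Lipschitz, and $0\in\mathrm{VI}(C,A)$. Algorithm 1.1, started at $x_0=x_1=w_1$ with $\beta\lambda_1=\tau_1$, generates $\{w_i\}$ and $\{\tau_i\}$.*

*Proof.* The terms containing $b$ form a skew operator, so $A$ is monotone, and $A0=0$. At $w_i$ the algorithm computes $y_i=(u_i-e_i,0)$. By (R1) and (R4),
$$d_i=\big(\tau_iG(u_i-e_i),\ s_i+\tau_ibe_i-\tau_i\Phi s_i\big)=\tau_it_i\Delta w_i.$$
Now (R2) gives $h_i\eta_id_i=\Delta w_i$ and shows that the number $r_i$ in (R3) equals $\|a_i-d_i\|/\|a_i\|$. □

The next lemma passes a vector through rotations of increasing frequency. Each doubling of the frequency costs only a fraction $O(\kappa)$ of its norm, apart from a bounded total loss. The orbit therefore lasts a long time and still ends at a comparatively high speed.

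**Lemma 3.5.** *There are constants $K,b_0\ge1$, depending only on $\underline h$, with the following property. For each integer $J\ge1$ and each $\kappa\in(0,1]$, there are an integer $T>4^J$, numbers $p_0,\dots,p_T\in(0,1]$ and a unitary matrix $U=\operatorname{diag}(U_0,\dots,U_J)$ such that*
$$|1-U_0|=p_0\le2^{-J},\qquad p_{i+1}\le2p_i,\qquad p_T\ge e^{-K(1+\kappa J)}.$$
*Furthermore, let $X=\mathbb C^{J+1}$, $G=I-U$, $b\ge b_0$ and $\tau_i\equiv\tau\in[1/2,1]$. Let $t_i=1$ for $i<T$, and let $t_T\in[-1,0)$. Then there are $w_0,\dots,w_{T+1}$ with $u_0=(1,0,\dots,0)$ and $w_{T+1}=0$ that satisfy (R1) for $0\le i\le T$, as well as:*

(a) $\|Gu_i\|+\|\Delta w_i\|\le Kp_i$ *for $i\le T$;*

(b) $2p_i^2\le h\langle a_i,\Delta w_i\rangle-\|\Delta w_i\|^2\le Kp_i^2$ *for $i<T$ and $h\in[\underline h,2]$;*

(c) $\|a_i\|\le Kp_i/\kappa$ *for $i\le T$, and $\|a_i\|\le Kp_i$ if $i\le4^J$ or $i=T$.*

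*Proof.* In this proof, $\lesssim$ hides absolute constants only, and $M$ is a large number depending on $\underline h$. Fix a smooth function $\varphi$, supported in $[-3/4,3/4]$ and equal to $1$ on $[-1/4,1/4]$, with $\sum_{j\in\mathbb Z}\varphi(\vartheta-j)^2=1$. Put
$$\Psi(\vartheta)=(\varphi(\vartheta-j))_{j=0}^J,\qquad\omega(\vartheta)=2^{\vartheta-J}M^{-2}.$$
The vector $\Psi(\vartheta)$ has norm one for $0\le\vartheta\le J+1/4$. Choose $U_j$ on the unit circle with $|1-U_j|=\omega(j)$.

Let $k(\vartheta)=1$ for $\vartheta<1$, and $k(\vartheta)=\max\{\kappa,\omega(\vartheta)^{2/3}\}$ for $\vartheta\ge1$. Define functions of time by
$$\vartheta'=\frac{\omega(\vartheta)^2}{k(\vartheta)},\qquad N'=-M\omega(\vartheta)^2N,\qquad\vartheta(0)=0,\quad N(0)=1,\qquad f=N\Psi(\vartheta).$$
Let $T$ be the first integer with $\vartheta(T)\ge J$, and put $p_i=N(i)\omega(\vartheta(i))$.

For large $M$, both $\vartheta'$ and $|N'/N|$ are at most $\omega^{4/3}\le1/100$ on $[0,T]$. In particular, $\vartheta(T)\le J+1/4$ and $p_{i+1}\le2p_i$. While $\vartheta<1$ we have $\vartheta'\le4^{1-J}M^{-4}$, so $\vartheta(4^J+1)<1$ and $T>4^J$. Moreover,
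$$-\log N(T)=M\int_0^{\vartheta(T)}k(\vartheta)\,d\vartheta\lesssim M(1+\kappa J),$$
which gives the lower bound on $p_T$.

The only possible jump of $\vartheta'$ is at $\vartheta=1$, where $\Psi$ is locally constant. Elsewhere $|\vartheta''|\le2(\vartheta')^2$ almost everywhere. Hence $f'$ is Lipschitz, and
$$\|f'\|\lesssim N\omega^2\big(M+1/k(\vartheta)\big)\lesssim N\omega^{4/3},\qquad\|f''\|\lesssim N\omega^{8/3}.\tag{3.14}$$
On a time interval of length two, $N$ and $\omega$ vary by bounded factors, and $|1-U_j|\asymp\omega$ for each coordinate in which $f$ is nonzero. Below, $N$ and $\omega$ are evaluated at time $i$.

Define $u_i=U^if(i)$ for $i\le T$, and
$$e_i=G^{-1}U^{i+1}\big(f(i+1)-f(i)\big)\quad(i<T),\qquad e_T=u_T-t_TG^{-1}u_T.$$
Put $s_i=(e_i/\tau-Gu_i)/b$ for $i\le T$, and $w_{T+1}=0$. Substitution verifies (R1). By (3.14),
$$\|Gu_i\|+\|\Delta u_i\|\lesssim p_i,\qquad\|e_i\|\lesssim(M+1/\kappa)p_i\qquad(i<T),$$
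and $\|e_i\|\lesssim Mp_i$ for $i\le4^J$. For $i\in\{T-1,T\}$ we have $\omega\asymp M^{-2}$, so
$$\|u_i\|+\|e_i\|+b\|s_i\|\lesssim M^4p_i.\tag{3.15}$$
These estimates prove (c).

For $i<T$, write $s_i=U^i\tilde s_i$, where
$$b\tilde s_i=\tau^{-1}G^{-1}U\big(f(i+1)-f(i)\big)-Gf(i).$$
By (3.14), $b\|\tilde s_i\|\lesssim N\omega^{1/3}$, and $b\|\Delta\tilde s_i\|\lesssim N\omega^{5/3}$ for $i\le T-2$. Also
$$\|\Delta s_i\|\le\|G\tilde s_i\|+\|\Delta\tilde s_i\|,\qquad2\langle s_i,\Delta s_i\rangle=\|\tilde s_i\|^2-\|\tilde s_{i+1}\|^2+\|\Delta s_i\|^2.$$
It follows that $\|\Delta s_i\|^2+|\langle s_i,\Delta s_i\rangle|\lesssim p_i^2/b^2$ for $i\le T-2$. Use (3.15) for $i=T-1$, and take $b_0$ large in terms of $M$. Then
$$\|\Delta s_i\|^2+|\langle s_i,\Delta s_i\rangle|\le p_i^2\qquad(i<T).\tag{3.16}$$
Together with the preceding bounds, this proves (a).

Finally, $\langle Gz,z\rangle=\frac12\|Gz\|^2$ for every $z$. Taking $z=u_i-e_i$, so that $Gz=\Delta u_i$, we get for $i<T$
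$$\langle e_i,\Delta u_i\rangle=\frac{\|u_i\|^2-\|u_{i+1}\|^2}{2}=M\int_i^{i+1}N(t)^2\omega(\vartheta(t))^2\,dt\in\big[\tfrac12Mp_i^2,\ 2Mp_i^2\big].$$
Since $\|\Delta u_i\|\lesssim p_i$, this and (3.16) prove (b) when $M$ is large. □

We now alternate these long orbits with short runs of steps in which $\eta_i<0$.

**Theorem 3.3.** *Let $\xi_n\equiv1$ and $\zeta_n\equiv0$, and suppose that*
$$\liminf_{n\to\infty}\ (\log n)^{2/3}\sup_{i\ge n}(1-\nu_i)_+=0.\tag{3.17}$$
*For every $\lambda_1>0$ there are a separable Hilbert space $\mathcal H$, a closed subspace $C$, a monotone Lipschitz operator $A$ with $A0=0$, and a starting point $x_0=x_1$ such that $\|x_n\|\to\infty$ and $\|y_n\|\to\infty$.*

*Proof.* Put $\varepsilon(n)=n^{-1}+\sup_{i\ge n}(1-\nu_i)_+$. Then $\varepsilon(n)\downarrow0$, $\nu_i\ge1-\varepsilon(n)$ for $i\ge n$, and
$$\liminf_{n\to\infty}\varepsilon(n)^{3/2}\log n=0.\tag{3.18}$$
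Put $\varrho=\underline h/4$, $K_2=3+1/\varrho$ and $\overline\nu_i=\min\{1,\nu_i\}$. The letter $K$ denotes constants depending only on $\underline h,\overline h$, and not on $b$. We fix a large $b\ge b_0$ and then a small $c_b\in(0,1)$. Both depend only on $\underline h,\overline h$, and the requirements on them appear in Steps 3–5.

**Step 1. The schedule.** Choose $m_1\ge2$ with $\varepsilon(m_1)\le c_b$. Since $\zeta_n=0$, the orbit depends on $\tau_1$ and $A$ only through $\tau_1A$. We may therefore assume that
$$\tau_1=\prod_{i<m_1}\overline\nu_i^{-1}.$$
We divide the indices into consecutive intervals $\mathcal B_0,\mathcal G_1,\mathcal B_1,\mathcal G_2,\dots$, calling indices in the $\mathcal G_k$ *good* and the others *bad*. On $\mathcal B_0=[1,m_1)$, put $t_i=-1/(20m_1\tau_1)$.

Given $m_k$, choose a large $n_k\ge m_k$ and apply Lemma 3.5 with
$$J_k=\lceil\log_4n_k\rceil,\qquad\kappa_k=\sqrt{\varepsilon(n_k)/c_b}.$$
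This gives $T_k>n_k$, numbers $p_i^{(k)}$ and a matrix $U^{(k)}$. Let $L_k$ be the least positive integer with
$$2^{L_k-k-2}p^{(k)}_{T_k}\ge kK_2.\tag{3.19}$$
Put
$$m_{k+1}=m_k+T_k+L_k,\qquad\mathcal G_k=[m_k,m_k+T_k),\qquad\mathcal B_k=[m_k+T_k,m_{k+1}).$$
Let $t_i=1$ on $\mathcal G_k$ and $t_i=-\varepsilon(n_k)$ on $\mathcal B_k$. Since $L_k\le K(k+\kappa_kJ_k)$, (3.18) provides arbitrarily large choices of $n_k$ with
$$L_k\,\varepsilon(n_k)\le2^{-k}/10.\tag{3.20}$$

Steps 2–4 describe a single recursion in $i$. It maintains $1/2\le\tau_i\le\tau_1$, with $\tau_i\le1$ for $i\ge m_1$ and $\tau_{i+1}=\tau_i$ for good $i$.

**Step 2. The rotating blocks.** Let $X_k=\mathbb C^{J_k+1}$ and $X=\ell^2\oplus\bigoplus_{k\ge1}X_k$. Let $G=I-U^{(k)}$ on $X_k$. In block $k$, start from $u=2^{-k}(1,0,\dots,0)$ and $s=0$.

For $i<m_k$, the block is *dormant*. Its $s$-component is zero, and its $u$-component is determined by (R1), that is, by $\Delta u_i=t_i^{-1}G(I-\tau_iG)u_i$. At time $m_k$ it therefore has $u=\chi_k(1,0,\dots,0)$ for some $\chi_k\in\mathbb C$. From that time on, it follows $\chi_k$ times the orbit of Lemma 3.5 with $\tau=\tau_{m_k}$. It reaches zero after the first step of $\mathcal B_k$ and stays there. Thus (R1) holds in every block.

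Put $\pi_0=1$ and $\pi_k=2^{-k-1}\min_ip_i^{(k)}$. The number $m_k$ and all $t_i$ with $i<m_k$ are fixed before $n_k$ is chosen. In the dormant coordinate, $G$ has modulus at most $2^{-J_k}$. The $s$-component at time $m_k$ has norm at most $K2^{-J_k}|\chi_k|$. Taking $n_k$ large enough, we therefore ensure that:

- $2^{-k-1}\le|\chi_k|\le1$;
- for $i<m_k$, the components of $\tau_iGu_i$, $a_i$ and $\Delta w_i$ in block $k$ have norm at most $2^{-k}\min_{l<k}\pi_l/10$.

Define $P_i=1$ on $\mathcal B_0$, $P_i=|\chi_k|p^{(k)}_{i-m_k}$ on $\mathcal G_k$, and $P_i=|\chi_k|p^{(k)}_{T_k}$ on $\mathcal B_k$. Let a hat denote the components in $\bigoplus_kX_k$, and put
$$R_i=h_i\langle\hat a_i,\Delta\hat w_i\rangle-\|\Delta\hat w_i\|^2.$$
The dormant blocks together contribute at most $P_i/10$ in norm to each of $\tau_iGu_i$, $a_i$ and $\Delta w_i$. Lemma 3.5 thus gives
$$\begin{gathered}\tau_i\|G\hat u_i\|+\|\Delta\hat w_i\|\le KP_i\quad\text{for all }i,\\ P_i^2\le R_i\le KP_i^2\quad\text{for good }i,\qquad\|\hat a_i\|\le KP_i\quad\text{for bad }i.\end{gathered}\tag{3.21}$$

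**Step 3. The components in $\ell^2$.** These components enforce (R2) and produce the growth. Let $\{v_i\}$ be the standard basis of $\ell^2$. The $\ell^2$-component $z_i$ of $s_i$ will lie in $\operatorname{span}\{v_1,\dots,v_i\}$. Put $\sigma_i=\langle z_i,v_i\rangle$ and $Y_i=\tau_ib\sigma_i$. We start from $z_1=v_1$, with the $\ell^2$-component of $u_1$ equal to zero.

At a good index, leave the $\ell^2$-component of $u_i$ unchanged and put
$$z_{i+1}=(1-\varrho)z_i+\sigma_{i+1}v_{i+1},\qquad\sigma_{i+1}^2=R_i+\varrho(h_i-\varrho)\|z_i\|^2.\tag{3.22}$$
At a bad index, subtract $\varrho Y_iv_i$ from that component and put
$$z_{i+1}=\sigma_{i+1}v_{i+1},\qquad\sigma_{i+1}^2=R_i+\varrho(h_i-\varrho)Y_i^2+(h_i-1)\|z_i\|^2.\tag{3.23}$$

Let $G$ act coordinatewise on $\ell^2$. In coordinate $j$ it is zero if $j$ is good, and it is
$$x\mapsto\frac{|t_j|\varrho}{1-\varrho}\min\{0,x+\varrho Y_j\}$$
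if $j$ is bad. These functions are nondecreasing, $1$-Lipschitz and zero at the origin.

For bad $j$, the $j$th coordinate of $u_i$ is $0$ or $-\varrho Y_j$. Hence $Gu_i$ has no $\ell^2$-component, and the $\ell^2$-component of $e_i$ is $\tau_ibz_i$. For bad $j$, the vector $v_j$ occurs in $z_i$ only when $i=j$. At that index the $j$th coordinate of $u_j-e_j$ is $-Y_j$, where $G$ takes the value $t_j\varrho Y_j$. Thus (R1) holds in $\ell^2$ as well. The formulas for $\sigma_{i+1}^2$ are exactly the identity in (R2).

We show inductively that these formulas give $\sigma_{i+1}>0$ and that
$$P_i+\|z_i\|\le K_2\sigma_i.\tag{3.24}$$
This inequality holds for $i=1$. For good $i$, (3.21) and (3.22) give
$$P_i^2+\varrho^2\|z_i\|^2\le\sigma_{i+1}^2\le K\sigma_i^2.\tag{3.25}$$
Hence $P_{i+1}\le2P_i\le2\sigma_{i+1}$ and $\|z_{i+1}\|\le(1+1/\varrho)\sigma_{i+1}$, which proves (3.24) at $i+1$.

For bad $i$, the first and last terms in the formula for $\sigma_{i+1}^2$ have modulus at most $K\sigma_i^2$, while $Y_i\ge b\sigma_i/2$. For large $b$ we obtain
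$$2\sigma_i\le\sigma_{i+1}\le2Y_i.\tag{3.26}$$
By (3.19), (3.24) and (3.26), the last index $j$ of $\mathcal B_k$ satisfies
$$\sigma_j\ge\max\{1,k\}.\tag{3.27}$$
After a bad step, $\|z_{i+1}\|=\sigma_{i+1}$, and either $P_{i+1}=P_i\le K_2\sigma_{i+1}/2$ or $P_{i+1}\le1\le\sigma_{i+1}$. So (3.24) again holds at $i+1$.

**Step 4. The step sizes.** Let $i\in\mathcal G_k$. By (R2) and (3.25),
$$2\langle a_i,\Delta w_i\rangle\ge\sigma_{i+1}^2\ge P_i^2+\varrho^2\|z_i\|^2.$$
Also $\|a_i\|^2\le\|\hat a_i\|^2+(1+b^2)\|z_i\|^2$ and $\tau_i(2-h_i\tau_i)\ge(2-\overline h)/2$. By Lemma 3.5(c), we can fix $c_b$ so that
$$1-r_i\ge c_b\quad\text{if }i-m_k\le4^{J_k},\qquad1-r_i\ge c_b\kappa_k^2=\varepsilon(n_k)\quad\text{otherwise}.$$
In the first case $\nu_i\ge1-\varepsilon(m_1)\ge r_i$. In the second case $i\ge n_k$, so again $\nu_i\ge r_i$. Thus (R3) holds with $\tau_{i+1}=\tau_i$.

For bad $i$ and large $b$,
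$$0<\langle a_i,\Delta w_i\rangle=\varrho Y_i^2+\|z_i\|^2+\langle\hat a_i,\Delta\hat w_i\rangle\le Y_i^2\le\|a_i\|^2.$$
This inner product involves neither $\sigma_{i+1}$ nor the $s$-component of a newly activated block, since both directions are orthogonal to $s_i$. We can therefore define $\tau_{i+1}$ by (R3) before choosing those components, and the recursion is not circular. We obtain $1\le r_i\le1+2\tau_i|t_i|$, whence
$$\frac{\overline\nu_i}{1+2\tau_i|t_i|}\le\frac{\tau_{i+1}}{\tau_i}\le\overline\nu_i.$$
On $\mathcal B_0$, this yields $e^{-1/10}\le\tau_{m_1}\le1$. On $\mathcal B_k$ with $k\ge1$, each ratio is at least $1-3\varepsilon(n_k)$. By (3.20), all step sizes are at least $\frac7{10}e^{-1/10}>\frac12$. This closes the recursion.

**Step 5. The map $\Phi$.** A given coordinate of $X$ is nonzero in $s_i$ only at indices sharing one value of $\tau_i$. Indeed, these indices either lie in $\mathcal G_k\cup\{\min\mathcal B_k\}$ for one $k$, or reduce to a single bad index. Hence there is a bounded diagonal operator $D\ge(b^2/2)I$ with
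$$Ds_i=(\tau_i^{-1}+\tau_ib^2)s_i\quad\text{for all }i.$$

We have $|t_i|\le1$ and $\tau_i|t_i|\le1$. By (3.21) and (3.24)–(3.26), the vectors in (R4) therefore satisfy $\|F_i\|\le Kb\sigma_i$. For $j<i$, inspection of the coordinates $v_i$ and $v_j$ gives
$$\|s_i\|\ge\sigma_i,\qquad\|s_i-s_j\|\ge\max\{\sigma_i,\varrho\sigma_j\}.$$
Thus the map $0\mapsto0$, $s_i\mapsto F_i$ is $Kb$-Lipschitz. Extend it by Lemma 2.3 to a map $F:X\to X$. If $b\ge2K$, then $\Phi=D+F$ is monotone and Lipschitz, and it satisfies (R4).

Lemma 3.4 now applies. Let $j$ be the last index of $\mathcal B_k$. For $n\ge j+2$, the first components of $x_n$ and $y_n$ have $v_j$-coordinate $-\varrho Y_j$. By (3.27), its modulus is at least $\varrho bk/2$. Hence $\|x_n\|\to\infty$ and $\|y_n\|\to\infty$. □

**Corollary 3.1.** *Let $\{q_n\}$ be nondecreasing. Then (3.7) holds if and only if Algorithm 1.1 stops at a solution or converges weakly to one for every problem satisfying (C1) and (C3), all starting data, and all $\{\xi_n\},\{\zeta_n\}$ allowed by (C4).*

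*Proof.* For nondecreasing $\{\nu_n\}$, the failure of (3.7) is equivalent to (3.17). Apply Theorems 3.2 and 3.3. □

**Remark 3.1.** We record two consequences and one limitation.

(1) Let $\beta\mu<1$ and $\nu_n=\max\{\beta\mu,\ 1-(\log(n+2))^{-p}\}$ with $p>0$. Convergence is guaranteed for monotone problems exactly when $p\le2/3$. For pseudo-monotone problems it is guaranteed for no $p$. In all these cases $\sum_n(1-\nu_n)=\infty$.

(2) If $\beta\ge1/\mu$, then (3.17) holds for every sequence $q_n\ge1$. Thus the range $\beta<1/\mu$ in [23] cannot be extended to its endpoint, even for monotone operators.

(3) Both examples rely on occasional steps with $\eta_n<0$, which Algorithm 1.1 permits. If $\eta_n$ is replaced by $(\eta_n)_+$, then (3.4) keeps the iterates bounded. Our necessity statements do not cover that modified method.

## 4. Conclusions

We have determined how far the conditions $q_n\to1$ and $\beta<1/\mu$ can be relaxed in the alternated inertial projection and contraction method of [23]. For convergence on all pseudo-monotone problems of that paper, the tolerance $\beta\mu q_n$ must eventually stay away from $1$. For convergence on all solvable monotone Lipschitz problems, a nondecreasing tolerance may approach $1$, and the smallest admissible order of the gap is $(\log n)^{-2/3}$. The monotone example uses infinitely many dimensions and a proper subspace as its feasible set. We have not determined the corresponding thresholds in finite dimensions or for unconstrained monotone equations.
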